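# A sharp efficiency bound for orthogonality-based robust estimation in partially linear spatial autoregressive models with symmetric stable errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orthogonality-based methods remove the nonparametric part of a semiparametric model by a QR decomposition and apply a robust loss to each rotated residual. We determine their best possible efficiency for the regression coefficients under symmetric $\alpha$-stable errors, over the loss and over all orthonormal bases chosen from the nonparametric covariate. It is $1$ for $\alpha>1$ and $1/(4^{1/\alpha}-1)$ for $\alpha\le1$. Thus at least two thirds of the information is lost under Cauchy errors. The bound holds at every sample size for the sandwich information at the true spatial parameter. For Gaussian covariates and smooth nondegenerate scores, it also holds for the distribution of consistent solutions, in directions not affected by estimating the spatial parameter. We attain it with splines of any degree when that parameter is known or estimated faster than root-$n$. The main tool is a sharp inequality for the $\ell_\alpha$ norms of orthonormal contrasts.

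**Keywords** Orthogonal projection · Exponential squared loss · Stable errors · Efficiency bound · Spatial autoregressive models

## 1 Introduction

Spatial autoregressive models let each response depend on a weighted average of its neighbours. Likelihood methods for the linear case were developed by Ord (1975) and Lee (2004), and Su and Jin (2010) added a nonparametric component. Zhao et al. (2021) approximated this component by splines and eliminated it with a QR decomposition, so that covariates can be selected without estimating it.

Wang et al. (2013) introduced penalized regression with the exponential squared loss (ESL). Wang et al. (2023) combined the two ideas by applying the ESL to the residuals left by the QR decomposition. Their model assumes a finite error variance, but their simulations include Cauchy errors, and they describe the method as both robust and efficient. Two of its ingredients could still be improved. One is the loss. The other is the basis, since the part of the QR decomposition that the method uses is determined only up to a rotation.

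We find the exact limit of these improvements for symmetric $\alpha$-stable errors. The largest efficiency for the regression coefficients is

$$
e(\alpha)=\begin{cases}(4^{1/\alpha}-1)^{-1},&0<\alpha\le1,\\ 1,&1<\alpha<2.\end{cases}\tag{1}
$$

Under Cauchy errors the ESL has efficiency $0.94$ in an ordinary linear model. After the rotation, no loss and no basis give more than $1/3$, and the standard Householder basis gives at most $1/4$.

Throughout, the linear covariates are independent of the nonparametric covariate, and the basis depends only on the latter. We first prove the bound for the sandwich information. We then prove it for the estimator itself, assuming Gaussian covariates, consistency and a smooth nondegenerate score. This second result covers all directions orthogonal to the true coefficient vector. If the spatial parameter is known or estimated faster than root-$n$, it covers every direction, and we construct a procedure that attains it.

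The closest earlier bound that we know of is the inequality of Stam (1959). It shows that a rotation cannot increase marginal Fisher information, which bounds the efficiency only by $1$. Bhattacharya and Zhao (1997) constructed efficient estimators in partially linear models without assuming a finite error variance, so heavy tails and an unknown function need not cause such a loss. Our extremal bases are of Haar type. Cheon and Shader (2000) related the Haar matrix to the sparsest orthogonal matrices with a full column. Pad and Unser (2015) studied Haar-type wavelets as decoupling transforms for stable autoregressions. Those works use different criteria. To our knowledge, both (1) and the inequality behind it are new.

Section 2 describes the procedures, and Sect. 3 states the results. Section 4 constructs the optimal procedure. Section 5 works out the Cauchy case, and Sect. 6 concludes. The theorems are proved in the Appendix.

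## 2 Methodology

The model is

$$
Y=\rho WY+X\beta+\mathbf g+\epsilon,\qquad \mathbf g=(g(U_1),\ldots,g(U_n))^T,\tag{2}
$$

where $W$ is known and $X$ has rows $X_j^T\in\mathbb R^p$, with $p$ fixed. Write $\theta=(\rho,\beta^T)^T$, with true value $\theta_0$, and $U=(U_1,\ldots,U_n)$.

Divide $[0,1]$ into $K$ equal cells. Let $B_1,\ldots,B_L$ be the B-splines of a fixed degree $d-1\ge0$ on these cells, and let $S=(B_l(U_j))_{j,l}$. As in Wang et al. (2023), $S$ is taken to have full column rank. The last $N=n-L$ columns of the orthogonal factor in a QR decomposition of $S$ form an orthonormal basis $q_1,\ldots,q_N$ of the null space of $S^T$. We allow any such basis that is a function of $U$. The B-splines sum to one, so each $q_i$ is a *contrast*: its coordinates sum to zero.

Put

$$
r_i(\theta)=q_i^T(Y-\rho WY-X\beta),\qquad \tilde X_i=X^Tq_i,\qquad \tilde\epsilon_i=q_i^T\epsilon .
$$

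Applying a loss to each $r_i(\theta)$ and differentiating in $\beta$ gives a score of the form

$$
\Psi_n(\theta,\tau)=\sum_{i=1}^N\psi_i\{\tau r_i(\theta)\}\tilde X_i .\tag{3}
$$

The loss may vary with $i$, and the factor $\tau$ allows data-driven tuning. For a fixed unit vector $c$, we consider estimators such that

$$
\hat\theta\to_p\theta_0,\qquad \hat\tau\to_p1,\qquad c^T\Psi_n(\hat\theta,\hat\tau)=o_p(\sqrt n).\tag{4}
$$

The estimator of Wang et al. (2023) is a local maximizer of

$$
\sum_{i=1}^N\exp\{-r_i(\theta)^2/\hat\gamma\}-N\sum_j\lambda_j|\theta_j|.\tag{5}
$$

It corresponds to $\psi_i(t)=te^{-t^2/\gamma_0}$ and $\hat\tau=(\gamma_0/\hat\gamma)^{1/2}$. Their Assumptions 7 and 8 give $\sqrt n\lambda_j\to_p0$ for the nonzero coefficients and $\hat\gamma\to_p\gamma_0$. Hence, whenever this estimator is consistent, it satisfies (4) for every $c$ supported on the nonzero coordinates of $\beta_0$. The same is true of its oracle version.

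## 3 Efficiency bounds and large sample properties

Throughout, $0<\alpha<2$, and the $\epsilon_j$ are i.i.d., independent of $(X,U)$, with characteristic function $\exp(-|t|^\alpha)$. The unit scale is only a normalization. Let $f$ be their density and $\mathcal I=\int f'^2/f$. Write $\|q\|_\alpha=(\sum_j|q_j|^\alpha)^{1/\alpha}$. Given $U$, the rotated error $\tilde\epsilon_i$ has the law of $\|q_i\|_\alpha\epsilon_1$. Define

$$
A_n=\frac1n\sum_i\psi_i'(\tilde\epsilon_i),\qquad B_n=\frac1n\sum_i\psi_i(\tilde\epsilon_i)^2 .
$$

The asymptotic results use the following conditions.

**Assumption 1.** The variables $X_j\sim N(0,I_p)$ and $U_j\sim U[0,1]$ are mutually independent, and $g$ is continuous on $[0,1]$.

**Assumption 2.** The matrix $G=W(I-\rho_0W)^{-1}$ exists, and $\max_i\sum_j|G_{ij}|^{\min(\alpha,1)}$ and $\max_j\sum_i|G_{ij}|$ are bounded.

**Assumption 3.** $K\to\infty$ and $K=o(n/\log n)$.

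**Assumption 4.** $\psi_i(t)=w_i\psi(t/s_i)$, where $|w_i|\le1$ and $s_i\ge1$ may depend on $U$. The fixed function $\psi$ has a continuous, integrable derivative that vanishes at infinity.

**Assumption 5.** $1/B_n=O_p(1)$.

Assumption 1 holds in the simulation design of Wang et al. (2023). For $\alpha\ge1$, Assumption 2 follows from the usual conditions on $W$ (Lee 2004). For districts of fixed size it holds for every $\alpha$. Assumption 4 covers the ESL, the biweight, smoothed Huber losses and the stable likelihood. Assumption 5 prevents (4) from being vacuous. By Lemma 3 below, it holds whenever the curvature $A_n$ stays away from zero.

The first two theorems do not need Assumptions 1–5. When $n$ is a power of two, the *Haar contrasts* are indexed by the dyadic blocks of $\{1,\ldots,n\}$ of length $2^j\ge2$. Each equals $2^{-j/2}$ on the first half of its block, $-2^{-j/2}$ on the second half, and zero elsewhere.

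**Theorem 1** *Let $0<\alpha\le1$. Any orthonormal contrasts $q_1,\ldots,q_N\in\mathbb R^n$ satisfy*

$$
\sum_{i=1}^N\|q_i\|_\alpha^{-2}\le\frac{n-n^{1-2/\alpha}}{4^{1/\alpha}-1}.
$$

*Equality holds for the Haar contrasts.*

**Theorem 2** *Let the $X_j$ be i.i.d. and independent of $U$, with nonsingular covariance matrix $\Sigma$. Let the $\psi_i$ be bounded Lipschitz functions, not all zero, which may depend on $U$. At $(\theta_0,1)$, put $D=-E(\partial\Psi_n/\partial\beta^T\mid U)$ and $V=\mathrm{Cov}(\Psi_n\mid U)$. Then, for every $n$ and every basis,*

$$
DV^{-1}D\preceq e(\alpha)\,n\mathcal I\,\Sigma .
$$

Here $DV^{-1}D$ is the sandwich information of Godambe (1960), and $n\mathcal I\Sigma$ is the Fisher information for the slopes in the linear model with an intercept. The rotated errors are dependent, so the sandwich formula need not describe the estimator. The next theorem bounds the estimator directly.

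**Theorem 3** (Lower bound) *Let Assumptions 1–5 hold. Suppose that $(\hat\theta,\hat\tau)$ satisfies (4) and*

$$
(c^T\beta_0)(\hat\rho-\rho_0)=o_p(n^{-1/2}).\tag{6}
$$

*(a) For every choice of basis and every $x>0$,*

$$
\limsup_{n\to\infty}P\{\sqrt n\,|c^T(\hat\beta-\beta_0)|\le x\}\le2\Phi\big(x\sqrt{e(\alpha)\mathcal I}\big)-1 ,
$$

*where $\Phi$ is the standard normal distribution function. In particular, any centred normal limit has variance at least $\{e(\alpha)\mathcal I\}^{-1}$.*

*(b) If the orthogonal factor is a product of at most $L$ Householder reflections, then $e(\alpha)$ may be replaced by $1/4$ when $\alpha=1$ and by $0$ when $\alpha<1$. In the latter case $c^T\hat\beta$ is not root-$n$ consistent.*

Condition (6) is automatic when $c\perp\beta_0$. So if $\beta_0$ has at least two nonzero coordinates, the theorem applies to (5) without any rate for $\hat\rho$.

**Theorem 4** (Attainment) *Let Assumptions 1–3 hold, and let $\hat\rho-\rho_0=o_p(n^{-1/2})$. With the basis of Sect. 4.1, the criterion (8) has, with probability tending to one, a local maximizer $\hat\beta$ such that*

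$$
\sqrt n(\hat\beta-\beta_0)\to_d N\big(0,\{e(\alpha)\mathcal I\}^{-1}I_p\big).
$$

## 4 Algorithm and choice of tuning parameters

### 4.1 The choice of basis

Haar contrasts do not annihilate splines of positive degree. We correct them using a few distant points reserved for each block. The correction is small and has a small support, so it is negligible in $\ell_\alpha$ for every $\alpha$.

Let $b$ be the largest power of two not exceeding $\log(n/K)$. For $\alpha\le1$, let $H$ be the $b\times(b-1)$ matrix of Haar contrasts. For $\alpha>1$, let its columns be the Helmert contrasts

$$
(1,\ldots,1,-k,0,\ldots,0)^T/\sqrt{k(k+1)},\qquad 1\le k<b .
$$

Carry out Steps 1–3 in each cell.

**Step 1.** If the cell contains $n'$ points, put $M=\lfloor n'/(b+d)\rfloor$. Cut the cell into $2d$ equal parts, and reserve $M$ points, called anchors, from each even-numbered part.

**Step 2.** Sort the other points and form $M$ disjoint blocks of $b$ consecutive ones. Give each block its own $d$ anchors, one from each even-numbered part.

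**Step 3.** For each block, let $\Lambda$ be the $d\times b$ matrix of values, at the points of the block, of the Lagrange polynomials of its anchors. With $R=\Lambda H$, take the columns of

$$
\begin{pmatrix}H\\-R\end{pmatrix}(I+R^TR)^{-1/2},\tag{7}
$$

placed on the block and its anchors and extended by zero.

**Step 4.** Complete these vectors to an orthonormal basis of the null space of $S^T$.

The columns of (7) are orthonormal. By Lagrange interpolation they annihilate polynomials of degree below $d$. Since they are supported in one cell, they annihilate the splines. Step 1 is possible with probability tending to one, and otherwise any basis may be used.

### 4.2 The choice of loss and of $\hat\rho$

We maximize

$$
\sum_{i=1}^N\log f\{r_i(\hat\rho,\beta)/\|q_i\|_\alpha\}.\tag{8}
$$

This corresponds to $\psi=-f'/f$, $s_i=\|q_i\|_\alpha$ and $w_i=1/s_i$. The density $f$ is smooth and positive, and at infinity $f(t)\asymp|t|^{-1-\alpha}$ and $f^{(k)}(t)=O(|t|^{-1-\alpha-k})$ (Zolotarev 1986). Hence $\mathcal I<\infty$ and Assumption 4 holds.

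A suitable $\hat\rho$ is easy to find in the design of Wang et al. (2023), which has equal weights within districts of fixed size $m\ge2$, and $|\rho_0|<1$. As in time series (Hannan and Kanter 1977), large errors reveal the autoregressive parameter. Let $j$ maximize $|Y_j|$, let $i$ be the first other member of its district, and set $\hat\rho=Y_i/(WY)_i$.

To verify the rate, write $Y=(I-\rho_0W)^{-1}Z$. The $Z_l$ are i.i.d. with tail index $\alpha$. The largest $|Z_l|$, and its gap to the second largest, are of exact order $n^{1/\alpha}$ in probability. With probability tending to one, no district has two values $|Z_l|$ above $n^{2/(3\alpha)}$. The common diagonal entry of $(I-\rho_0W)^{-1}$ exceeds its other entries in absolute value. So, with probability tending to one, $j$ also maximizes $|Z_j|$. The other $Z_l$ in that district are $O_p(1)$, and $G_{ij}=\{(1-\rho_0)(m-1+\rho_0)\}^{-1}\ne0$. Therefore

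$$
\hat\rho-\rho_0=Z_i/(GZ)_i=O_p(n^{-1/\alpha})=o_p(n^{-1/2}).
$$

## 5 A numerical example

Take standard Cauchy errors, so that $\alpha=1$ and $\mathcal I=1/2$. Let $\psi(t)=te^{-t^2/\gamma}$ and $F(z)=e^z\operatorname{erfc}\sqrt z$. For a scale $\ell$ and $z=\ell^2/\gamma$, direct integration gives

$$
E\psi'(\ell\epsilon_1)=(1+2z)F(z)-2\sqrt{z/\pi},\qquad E\psi(\ell\epsilon_1)^2=\ell^2\{(2\pi z)^{-1/2}-F(2z)\}.
$$

With $\ell=1$ and $\gamma=4$, these equal $0.359$ and $0.275$. In the basis of Sect. 4.1, a limiting fraction $2^{-j}$ of the residuals has scale $2^{j/2}$. With $\gamma=8$ and $w_i=s_i=1$, the argument for Theorem 4 gives $A_n\to_p0.268$ and $B_n\to_p0.518$, and the efficiency is the limit of $A_n^2/(B_n\mathcal I)$.

**Table 1** Asymptotic efficiency under Cauchy errors, with $\rho_0$ known

| Procedure | Efficiency |
|---|---|
| ESL with $\gamma=4$, $g$ known, no rotation | 0.94 |
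| Best loss and best basis | 1/3 |
| Unweighted ESL with $\gamma=8$, basis of Sect. 4.1 | 0.28 |
| Any loss covered by Theorem 3, Householder basis | at most 1/4 |

With a good basis, the unweighted ESL is already close to the limit for its class. Most of the loss comes from treating the rotated residuals separately.

## 6 Conclusion

For symmetric stable errors, and under the conditions of Sect. 3, the best efficiency of orthogonality-based estimation falls from $1$ to $1/3$ at the Cauchy law and equals $1/(4^{1/\alpha}-1)$ for heavier tails. A comparison with the oracle version of the same criterion cannot reveal this loss, because the bound applies to the oracle as well.

Our results do not cover bases chosen with knowledge of $X$ or $Y$, or criteria that use the joint law of the rotated errors. For the unweighted criterion (5) under Cauchy errors, with $\rho_0$ known, we place the optimum between $0.27$ and $1/3$ but do not determine it.

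## Appendix

The letter $C$ denotes constants that do not depend on $n$, and $\mathbf e_j$ is the $j$th coordinate vector.

**Lemma 1** *Let $v_1,\ldots,v_N\in\mathbb R^n$ be contrasts, each at Euclidean distance at least $1$ from the span of the others. Then, for $r\ge1$,*

$$
\sum_i\|v_i\|_1^{-2r}\le\frac{n-n^{-r}}{2^{r+1}-1}.
$$

**Proof** The idea is to replace the contrasts by the edges of a forest. Put $x_i=4/\|v_i\|_1^2$, and order the vectors so that $x_1\ge\cdots\ge x_N$. Gram–Schmidt orthogonalization in reverse order gives orthonormal $u_1,\ldots,u_N$ with

$$
v_k^Tu_j=0\quad(j<k),\qquad v_k^Tu_k\ge1 .
$$

The positive and negative parts of $\sqrt{x_k}\,v_k$ are probability vectors. Hence $\sqrt{x_k}\,v_k$ is a convex combination of edge vectors $\mathbf e_j-\mathbf e_l$.

We choose edge vectors $z_1,\ldots,z_N$ successively so that

$$
M_k:=\det(z_i^Tu_j)_{i,j\le k}\ge\prod_{i\le k}\sqrt{x_i}.\tag{9}
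$$

Given $z_1,\ldots,z_{k-1}$, the determinant is linear in $z_k$. If $\sqrt{x_k}\,v_k$ is substituted for $z_k$, the last row vanishes except for its final entry, so the determinant is at least $\sqrt{x_k}M_{k-1}$, where $M_0=1$. Some edge vector in the convex combination does at least as well. This proves (9).

The Gram determinant of $z_1,\ldots,z_k$ is at least $M_k^2>0$, so these edges form a forest on $\{1,\ldots,n\}$. Every maximal minor of the incidence matrix of a tree is $\pm1$. By the Cauchy–Binet formula, the Gram determinant is therefore the product of the component sizes. If $z_k$ joins components of sizes $a_k$ and $a_k'$, this product is multiplied by $y_k=1/a_k+1/a_k'$. Thus

$$
\prod_{i\le k}x_i\le\prod_{i\le k}y_i\qquad(1\le k\le N).
$$

We pass from products to sums as in Weyl (1949). Since $x_i^r$ is positive and nonincreasing, summation by parts gives

$$
\sum_i(y_i^r-x_i^r)\ge r\sum_ix_i^r\log(y_i/x_i)\ge0 .\tag{10}
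$$

Convexity gives $a_k^{-r}+(a_k')^{-r}\ge2^{r+1}(y_k/4)^r$, and also $(a_k+a_k')^{-1}\le y_k/4$. Hence

$$
(2^{r+1}-1)(y_k/4)^r\le a_k^{-r}+(a_k')^{-r}-(a_k+a_k')^{-r}.
$$

The right side is the decrease at step $k$ of the sum of $(\text{size})^{-r}$ over all components. That sum starts at $n$ and ends at a value of at least $n^{-r}$. Summing over $k$ and using (10) proves the lemma. □

**Proof of Theorem 1** Put $r=2/\alpha-1\ge1$, so that $2^{r+1}=4^{1/\alpha}$. Hölder's inequality gives $\|v\|_1\le\|v\|_\alpha^{1/r}\|v\|_2^{1-1/r}$. Thus

$$
\|v\|_\alpha^{-2}\le\|v\|_1^{-2r}\qquad\text{if }0<\|v\|_2\le1,\tag{11}
$$

and Lemma 1 gives the bound. There are $n2^{-j}$ Haar contrasts with support size $2^j$, and each has $\|q\|_\alpha^{-2}=2^{-jr}$. Summing over $1\le j\le\log_2n$ gives equality. □

**Proof of Theorem 2** For a bounded Lipschitz function $\phi$, a real number $u$ and $\ell>0$, integration by parts and the Cauchy–Schwarz inequality give

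$$
\{E\phi'(u+\ell\epsilon_1)\}^2\le\mathcal I\,\ell^{-2}\,E\phi(u+\ell\epsilon_1)^2 .\tag{12}
$$

Condition on $U$. Since the $q_i$ are orthonormal contrasts, $E\tilde X_i=0$ and $E\tilde X_i\tilde X_k^T=1\{i=k\}\Sigma$. The residuals $r_i=r_i(\theta_0)=q_i^T\mathbf g+\tilde\epsilon_i$ are independent of $X$. Therefore

$$
D=\sum_iE\psi_i'(r_i)\,\Sigma,\qquad V=\sum_iE\psi_i(r_i)^2\,\Sigma .
$$

By (12) and the Cauchy–Schwarz inequality, $DV^{-1}D\preceq\mathcal I\sum_i\|q_i\|_\alpha^{-2}\,\Sigma$. Now use Theorem 1 if $\alpha\le1$, and $\|q_i\|_\alpha\ge1$ if $\alpha>1$. □

The proof of Theorem 3 needs three further lemmas. The first shows that Theorem 1 survives small Euclidean perturbations, even though these can change $\ell_\alpha$ norms substantially.

**Lemma 2** *Let $\mathcal R\subset\{1,\ldots,N\}$. Let $v_i$, $i\in\mathcal R$, be contrasts with $\|v_i\|_2\le1$ and $\max_i\|v_i-q_i\|_2=o(1)$. Then*

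$$
\frac1n\sum_{i\in\mathcal R}\|v_i\|_\alpha^{-2}\le e(\alpha)+o(1).
$$

*For a Householder basis with $L=o(n)$, the constants of Theorem 3(b) may be used.*

**Proof** Each term is at most $1+o(1)$. This settles $\alpha>1$ and lets us discard $o(n)$ terms. Suppose that $\alpha\le1$.

Let $\sigma_l$ be the singular values of the matrix with columns $v_i$. The inequality of Mirsky (1960) gives

$$
\sum_l(\sigma_l-1)^2\le\sum_i\|v_i-q_i\|_2^2=o(n).
$$

So $k=|\mathcal R|-o(n)$ of them are at least $1-o(1)$. Let $\Gamma_J$ be the Gram matrix of $(v_i)_{i\in J}$. The sum of $\det\Gamma_J$ over $|J|=k$ is the $k$th elementary symmetric function of the $\sigma_l^2$, and is thus at least $e^{-o(n)}$. It has $e^{o(n)}$ terms, so one term is at least $e^{-o(n)}$.

Fix $\nu>1$, and let $J\subset\mathcal R$ maximize $\nu^{|J|}\det\Gamma_J$. Hadamard's inequality gives $\det\Gamma_J\le1$, so $|J|\ge k-o(n)$. By maximality, $\det\Gamma_J/\det\Gamma_{J\setminus\{i\}}\ge1/\nu$ for every $i\in J$. This ratio is the squared distance of $v_i$ from the span of the other vectors indexed by $J$. Lemma 1, applied to $\sqrt\nu\,v_i$, and (11) give

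$$
\sum_{i\in J}\|v_i\|_\alpha^{-2}\le\nu^{2/\alpha-1}e(\alpha)\,n .
$$

Letting $\nu\downarrow1$ proves the first claim.

If $Q$ is a product of at most $L$ reflections, then $Q-I$ has rank at most $L$ and norm at most $2$. Hence $\sum_i\|q_i-\mathbf e_{L+i}\|_2^2\le4L$. For some $\delta_n\to0$, all but $o(n)$ of the $v_i$ therefore lie within $\delta_n$ of $\mathbf e_{L+i}$. The other coordinates of such a contrast are at most $\delta_n$ in absolute value, and their absolute values sum to at least $1-\delta_n$. So

$$
\|v_i\|_\alpha^\alpha\ge(1-\delta_n)^\alpha+(1-\delta_n)\delta_n^{\alpha-1}.
$$

This tends to $2$ if $\alpha=1$ and to infinity if $\alpha<1$. □

The averages $A_n$ and $B_n$ need not concentrate for an arbitrary basis. The local support of the B-splines nevertheless gives a one-sided bound.

**Lemma 3** *Under Assumptions 1, 3 and 4, for every fixed $\lambda\in\mathbb R$,*

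$$
2\lambda A_n-\lambda^2B_n\le e(\alpha)\mathcal I+o_p(1).
$$

*For a Householder basis, the constants of Theorem 3(b) may be used.*

**Proof** With probability tending to one, every cell contains at most $2n/K$ points. Condition on such a $U$. The functions $h_i=2\lambda\psi_i'-\lambda^2\psi_i^2$ are uniformly bounded and uniformly equicontinuous. We must bound $n^{-1}\sum_ih_i(\tilde\epsilon_i)$.

Fix $T>1$, and let $\mathcal R=\{i:\|q_i\|_\alpha\le T\}$. For $i\notin\mathcal R$, we have $h_i\le2|\lambda\psi_i'|$ and

$$
E|\psi_i'(\tilde\epsilon_i)|\le\frac{\|f\|_\infty}T\int|\psi'| .
$$

The contribution of these indices is thus bounded above by a nonnegative variable with mean at most $C/T$.

Put $\eta=K^{-1/4}$. For $i\in\mathcal R$, let $\chi_i$ be the sum of those B-splines that are nonzero at some $U_j$ with $|q_{ij}|\ge\eta$. Then $0\le\chi_i\le1$, and $\chi_i(U_j)=1$ at all such points. Define

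$$
v_{ij}=\chi_i(U_j)q_{ij},\qquad J_i=\{j:\chi_i(U_j)>0\}.
$$

Because $q_i$ annihilates splines, $v_i$ is a contrast. Moreover $\|v_i\|_2\le1$ and $\|v_i-q_i\|_2^2\le\eta^{2-\alpha}T^\alpha$, so Lemma 2 applies.

Given the errors outside $J_i$, the variable $\tilde\epsilon_i$ is a shifted stable variable with scale at least $\|v_i\|_\alpha$. By (12),

$$
m_i:=E\{h_i(\tilde\epsilon_i)\mid\epsilon_j,\ j\notin J_i\}\le\mathcal I\|v_i\|_\alpha^{-2}.
$$

Lemma 2 now gives $n^{-1}\sum_{i\in\mathcal R}m_i\le e(\alpha)\mathcal I+o(1)$, with the improved constant for a Householder basis.

It remains to control $\Delta_i=h_i(\tilde\epsilon_i)-m_i$. A point shares a B-spline with at most $4dn/K$ points. For each of those points $j$, at most $\eta^{-2}$ indices $i$ have $|q_{ij}|\ge\eta$, since $\sum_iq_{ij}^2\le1$. So each point lies in at most $4dn/\sqrt K$ of the sets $J_i$. For $i,k\in\mathcal R$, put $\kappa_{ik}=\sum_{j\in J_i}|q_{kj}|^\alpha$. Then

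$$
\frac1{n^2}\sum_{i,k\in\mathcal R}\kappa_{ik}\le\frac{4dT^\alpha}{\sqrt K}\to0 .\tag{13}
$$

Let $\Delta_k^{(i)}$ be $\Delta_k$ with the errors in $J_i$ set to zero. Then $E\Delta_i\Delta_k^{(i)}=0$. The variable $m_k$ is a function of $\sum_{j\notin J_k}q_{kj}\epsilon_j$, and this function inherits the bound and modulus of continuity of $h_k$. Setting the errors in $J_i$ to zero changes the argument of each of the two terms of $\Delta_k$ by a stable variable of scale at most $\kappa_{ik}^{1/\alpha}$. Thus $|E\Delta_i\Delta_k|$ is bounded, and tends to zero uniformly as $\kappa_{ik}\to0$.

By (13), $n^{-1}\sum_{i\in\mathcal R}\Delta_i\to0$ in $L^2$. Letting $n\to\infty$ and then $T\to\infty$ completes the proof. □

**Lemma 4** *Let Assumptions 1–4 hold, let $\delta_n\to0$, and put $\xi_i=c^T\tilde X_i$. Uniformly over*

$$
\|\theta-\theta_0\|_2\le\delta_n,\qquad|\tau-1|\le\delta_n,\qquad|(c^T\beta_0)(\rho-\rho_0)|\le\delta_n/\sqrt n,
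$$

*we have*

$$
\frac{c^T\Psi_n(\theta,\tau)}{\sqrt n}=\frac1{\sqrt n}\sum_i\psi_i(\tilde\epsilon_i)\xi_i-\{A_n+o_p(1)\}\sqrt n\,c^T(\beta-\beta_0)+o_p(1).
$$

**Proof** Let $\mathcal F$ be generated by $U$, $\epsilon$ and $X(I-cc^T)$. Given $\mathcal F$, the $\xi_i$ are independent standard normal variables. Write $\beta-\beta_0=tc+\beta_\perp$ with $\beta_\perp\perp c$, and define the $\mathcal F$-measurable variables

$$
d_i=q_i^TG\{X(I-cc^T)\beta_0+\mathbf g+\epsilon\},\qquad u_i=\tau\{\tilde\epsilon_i+q_i^T\mathbf g-(\rho-\rho_0)d_i-\tilde X_i^T\beta_\perp\}.
$$

Then

$$
\tau r_i(\theta)=u_i-\tau t\xi_i-\tau(\rho-\rho_0)(c^T\beta_0)q_i^TGXc .
$$

The operator norm of $G$ is bounded. Dropping the last term therefore changes $c^T\Psi_n$ by at most $C\delta_nn^{-1/2}\|Xc\|_2^2=o_p(\sqrt n)$. By the mean value theorem,

$$
c^T\Psi_n=\sum_i\psi_i(u_i)\xi_i-\tau t\sum_i\psi_i'(u_i^*)\xi_i^2+o_p(\sqrt n),\tag{14}
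$$

where $u_i^*$ lies between $u_i$ and $u_i-\tau t\xi_i$.

For large $n$, both $u_i$ and $u_i^*$ are within $\zeta_i(1+|\tilde\epsilon_i|)$ of $\tilde\epsilon_i$, where

$$
\zeta_i=2|q_i^T\mathbf g|+2\delta_n\Big(1+\frac{|d_i|}{1+|\tilde\epsilon_i|}+2\|\tilde X_i\|_2\Big).
$$

For an index $i$ drawn uniformly at random, $\zeta_i\to_p0$, for three reasons:

- Uniform spline approximation of $g$ gives $\sum_i(q_i^T\mathbf g)^2=o(n)$.
- The variables $\|\tilde X_i\|_2$ and $d_i-q_i^TG\epsilon$ have bounded average second moments.
- Assumption 2 gives $\|G^Tq_i\|_\alpha\le C\|q_i\|_\alpha$. Hence $q_i^TG\epsilon/\|q_i\|_\alpha$ is uniformly tight. So is $\|q_i\|_\alpha/|\tilde\epsilon_i|$, which has the law of $1/|\epsilon_1|$.

The functions $\psi$ and $\psi'$ are continuous and have finite limits at $\pm\infty$. Consequently

$$
\omega(\zeta)=\sup_{|y-z|\le\zeta(1+|z|)}\{|\psi(y)-\psi(z)|+|\psi'(y)-\psi'(z)|\}
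$$

is bounded and tends to zero with $\zeta$. The same modulus applies to every $\psi_i$, because $|w_i|\le1\le s_i$. We obtain $n^{-1}\sum_i\omega(\zeta_i)^2=o_p(1)$. The Cauchy–Schwarz inequality and the conditional Chebyshev inequality then give, uniformly,

$$
\frac1n\sum_i\psi_i'(u_i^*)\xi_i^2=A_n+o_p(1).
$$

Finally, given $\mathcal F$, the process $n^{-1/2}\sum_i\{\psi_i(u_i)-\psi_i(\tilde\epsilon_i)\}\xi_i$ is centred Gaussian, with maximal standard deviation $\varrho_n=o_p(1)$. For $\psi$ of bounded variation, the functions $z\mapsto\psi(a^Tz)$ on a fixed Euclidean space have $L^2$ covering numbers at most $Cx^{-C}$ at radius $x<1$, uniformly over probability measures (Nolan and Pollard 1987, Lemma 22). This applies here, since $u_i/s_i$ is linear in $(\tau,\tau(\rho-\rho_0),\tau\beta_\perp)$ and $|w_i|\le1$. By Dudley's bound (van der Vaart and Wellner 1996, Corollary 2.2.8), the conditional expected supremum of the absolute value of the process is at most

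$$
C\varrho_n+C\int_0^{\varrho_n}\sqrt{\log(C/x)}\,dx=o_p(1).
$$

Substitution into (14) proves the lemma. □

**Proof of Theorem 3** The variables $A_n$ and $B_n$ are bounded. By Assumption 5, the maximizer $A_n/B_n$ of $\lambda\mapsto2\lambda A_n-\lambda^2B_n$ is $O_p(1)$. Applying Lemma 3 on finite grids of values of $\lambda$ gives

$$
A_n^2/B_n\le e(\alpha)\mathcal I+o_p(1).
$$

Put $Z_n=(nB_n)^{-1/2}\sum_i\psi_i(\tilde\epsilon_i)\xi_i$. Given $\mathcal F$, it is standard normal whenever $B_n>0$. By (4) and (6), Lemma 4 applies at $(\hat\theta,\hat\tau)$ if $\delta_n\to0$ slowly enough. On the event $\sqrt n|c^T(\hat\beta-\beta_0)|\le x$, it yields

$$
|Z_n|\le x|A_n|/\sqrt{B_n}+o_p(1)\le x\sqrt{e(\alpha)\mathcal I}+o_p(1).
$$

This proves (a). The Householder constants in Lemma 3 give (b). □

**Proof of Theorem 4** By Assumption 3, with probability tending to one all the parts in Step 1 contain $(1+o(1))n/(2dK)$ points. Since $b\to\infty$, Step 1 is then possible. Since also $bK=o(n)$, Step 3 supplies $n-o(n)$ basis vectors.

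The diameters of the blocks sum to at most $1$. Hence the blocks with diameter above $(Kn)^{-1/2}$ contain at most $b\sqrt{Kn}=o(n)$ points. Consider any other block. Its anchors are at least $1/(2dK)$ apart, so their Lagrange polynomials have derivatives bounded by $CK$ on the cell. The columns of $H$ are unit contrasts, and therefore $\|R\|\le Cb\sqrt{K/n}$. Each column $q$ of (7) and the corresponding column $h$ of $H$, extended by zero, satisfy

$$
\|q-h\|_\alpha\le C(b+d)^{1/\alpha}\,b\sqrt{K/n}\to0 .
$$

For Haar contrasts, the average of $\|h\|_\alpha^{-2}$ tends to $e(\alpha)$ by Theorem 1. For $\alpha>1$, the $k$th Helmert contrast has

$$
\|h\|_\alpha^\alpha=(k+k^\alpha)/\{k(k+1)\}^{\alpha/2}\to1 .
$$

Every basis vector has $\|q_i\|_\alpha^{-2}\le1$, so in both cases $n^{-1}\sum_i\|q_i\|_\alpha^{-2}\to_pe(\alpha)$.

For the scores of Sect. 4.2,

$$
E(A_n\mid U)=E(B_n\mid U)=\frac{\mathcal I}n\sum_i\|q_i\|_\alpha^{-2}.
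$$

Given $U$, different blocks, together with their anchors, make independent contributions of size $O(b/n)$ to $A_n$ and $B_n$. Their total variance is $O(b/n)$. The vectors added in Step 4 contribute $o(1)$. Thus $A_n$ and $B_n$ both converge in probability to $e(\alpha)\mathcal I$. By conditional normality,

$$
T_n:=n^{-1/2}\sum_i\psi_i(\tilde\epsilon_i)\tilde X_i\to_dN\big(0,e(\alpha)\mathcal I\,I_p\big).
$$

Apply Lemma 4 to each coordinate vector $c$, with $\rho=\hat\rho$ and $\tau=1$. Uniformly over $\|z\|_2\le\log n$, the gradient of (8) at $\beta_0+z/\sqrt n$, divided by $\sqrt n$, equals

$$
T_n-e(\alpha)\mathcal I\,z+o_p(1+\|z\|_2).
$$

With probability tending to one, it points inward everywhere on $\|z\|_2=\log n$. The maximum of (8) over this ball is then attained at an interior point $\hat\beta$, where the gradient vanishes. Hence

$$
\sqrt n(\hat\beta-\beta_0)=\{e(\alpha)\mathcal I\}^{-1}T_n+o_p(1),
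$$

which proves the theorem. □

## References

Bhattacharya, P. K., Zhao, P.-L. (1997). Semiparametric inference in a partial linear model. *The Annals of Statistics, 25*, 244–262.

Cheon, G.-S., Shader, B. L. (2000). Sparse orthogonal matrices and the Haar wavelet. *Discrete Applied Mathematics, 101*, 63–76.

Godambe, V. P. (1960). An optimum property of regular maximum likelihood estimation. *The Annals of Mathematical Statistics, 31*, 1208–1211.

Hannan, E. J., Kanter, M. (1977). Autoregressive processes with infinite variance. *Journal of Applied Probability, 14*, 411–415.

Lee, L. F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. *Econometrica, 72*, 1899–1925.

Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. *The Quarterly Journal of Mathematics, 11*, 50–59.

Nolan, D., Pollard, D. (1987). U-processes: Rates of convergence. *The Annals of Statistics, 15*, 780–799.

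Ord, K. (1975). Estimation methods for models of spatial interaction. *Journal of the American Statistical Association, 70*, 120–126.

Pad, P., Unser, M. (2015). Optimality of operator-like wavelets for representing sparse AR(1) processes. *IEEE Transactions on Signal Processing, 63*, 4827–4837.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control, 2*, 101–112.

Su, L., Jin, S. (2010). Profile quasi-maximum likelihood estimation of partially linear spatial autoregressive models. *Journal of Econometrics, 157*, 18–33.

van der Vaart, A. W., Wellner, J. A. (1996). *Weak convergence and empirical processes*. New York: Springer.

Wang, X., Jiang, Y., Huang, M., Zhang, H. (2013). Robust variable selection with exponential squared loss. *Journal of the American Statistical Association, 108*, 632–643.

Wang, X., Shao, J., Wu, J., Zhao, Q. (2023). Robust variable selection with exponential squared loss for partially linear spatial autoregressive models. *Annals of the Institute of Statistical Mathematics, 75*, 949–977.

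Weyl, H. (1949). Inequalities between the two kinds of eigenvalues of a linear transformation. *Proceedings of the National Academy of Sciences, 35*, 408–411.

Zhao, P., Gan, H., Cheng, S., et al. (2021). Orthogonality based penalized GMM estimation for variable selection in partially linear spatial autoregressive models. *Communications in Statistics-Theory and Methods, 52*, 1676–1691.

Zolotarev, V. M. (1986). *One-dimensional stable distributions*. Providence: American Mathematical Society.
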